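# A Saturated Controller with a Nearly Maximal Safe Region for Parallel DC-DC Converters with Unknown Load and Constrained Output Voltage

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers the averaged model of parallel buck converters that feed an unknown static Lipschitz load, such as a ZIP load. The duty ratios, the currents and the bus voltage are all constrained. We assume that each converter can both raise and lower its current throughout the constraint set, and that the load and its desired shares lie strictly within the current ratings. We design a saturated cascade controller whose tuning needs only coarse parameter bounds. For a sufficiently large gain $k$, it respects all constraints and achieves exponential voltage regulation and exact current sharing. It does so from every initial state that any input, even one chosen with full knowledge of the plant, can keep safe with a margin of order $1/k$. The converters exchange no data if their copies of the voltage loop start identically. We also show that no continuous controller can dispense with the margin in general. When duty ratios and currents are unconstrained, a switching rule for $k$ achieves the objectives from every initial state inside the voltage band, with no parameter bounds and with a prescribed exponential voltage envelope.

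## I. Introduction

Converters connected in parallel must regulate a common bus voltage and divide the load current in given proportions. Constant power loads make this difficult because of their negative incremental resistance. The voltage must also stay in a narrow band during transients, although neither the load nor the circuit parameters are known accurately.

Several designs enforce the band by transforming the voltage error and then applying backstepping. Decentralized controllers of this type for a single bus are given in [2], [3]. Bahrami [1] treats a load with constant impedance, current and power (ZIP) components, where the load, the filters and the input voltages are all unknown. Theorem 1 of [1] asserts bounded signals, constraint satisfaction and asymptotic convergence from every initial voltage in the band. That controller uses all the converter currents, and it divides by estimates that the proof does not keep away from zero. Above all, it allows the duty ratios to take arbitrary real values. Once they are confined to $[0,1]$, no controller can satisfy the conclusion of [1] for all initial states and loads, as Section IV illustrates.

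Other approaches certify a particular safe set. Control barrier functions are used in [4] for unknown impedance loads, and in [5] for constant power loads with a centralized, model-based controller. In [6], a current-limiting integrator is combined with predictive control that uses nominal load information. More recently, [7] obtains voltage containment and practical current sharing for ZI loads through communication, and [8] certifies transient bounds and convergence to a neighborhood of the setpoint without constant power loads. Input-constrained funnel control [9] needs no model, but widens its error bound during saturation.

The closest precedents for optimal safety are minimum-deviation controllers for one- and two-phase buck converters [10], and sliding mode controllers that maximize the domain of attraction of constrained first- and second-order sliding dynamics [11]. The idea of applying full effort until the voltage stops moving comes from this literature. To our knowledge, no earlier result shows that one controller nearly attains the largest safe region of each plant in an uncertain family of nonidentical converters while also sharing the current exactly.

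The contributions of this paper are as follows.

- Under duty-ratio and current limits and a feasibility assumption, the safe region of attraction approaches the largest possible one as the gain $k$ grows. The voltage excursions exceed those of any admissible input by at most $O(1/k)$. Convergence is exponential, and tuning needs only coarse parameter bounds (Theorem 1).
- No continuous controller that is ignorant of the load attains the largest safe region exactly for all loads (Proposition 1).
- In the unconstrained setting of [1], we recover its conclusions for arbitrary positive design gains and extend them from ZIP loads to all static Lipschitz loads. We add exponential convergence and an arbitrarily small overshoot. Each converter measures only the bus voltage and its own current (Theorem 2).

Section II states the model and the objectives. Section III contains the design and the proofs. Section IV works out an example, and Section V concludes.

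*Notation:* $\operatorname{sat}_{\mathcal J}$ is the projection of $\mathbb R$ onto the interval $\mathcal J$. Such a limiter is *inactive* when it returns its argument. Sums run over $1,\dots,n$ unless indicated otherwise. Differential relations for locally Lipschitz functions hold almost everywhere.

## II. Problem Formulation

### A. DC microgrid dynamics

As in [1], $n$ distributed generation units (DGUs) are described by

$$C\dot V=I_t-f(V),\qquad I_t=\sum_i I_i, \tag{1}$$

$$L_i\dot I_i=-V-R_iI_i+E_iu_i. \tag{2}$$

Here $V$ is the bus voltage, $C$ the total capacitance and $f$ the load characteristic. DGU $i$ has current $I_i$, inductance $L_i$, resistance $R_i$, input voltage $E_i$ and duty ratio $u_i$. The voltage band is $\mathcal V=[v_{\min},v_{\max}]$, and the setpoint satisfies $0<v_{\min}<V^*<v_{\max}$.

**Assumption 1.** The constants $C,L_i,E_i>0$ and $R_i\ge0$ are unknown. The function $f:\mathcal V\to\mathbb R$ is unknown and Lipschitz, with constant $\ell$.

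Every ZIP load $f(V)=G_lV+I_l+P_l/V$ satisfies this assumption.

### B. Control objective

Let $r_i>0$ with $\sum_i r_i=1$ be given, and put $I_L^*=f(V^*)$.

*Voltage regulation:* $V\to V^*$, with $v_{\min}<V(t)<v_{\max}$ for all $t\ge0$.

*Current sharing:* $I_i\to r_iI_L^*$ for every $i$.

*Converter limits:* $u_i(t)\in[0,1]$ and $I_i(t)\in\mathcal I_i=[I_i^-,I_i^+]$, where the finite ratings $I_i^\pm$ are known.

The third objective is absent from [1]. When it is imposed, we assume the following.

**Assumption 2.** There are $\alpha,\beta>0$ such that, for all $i$, $V\in\mathcal V$ and $I_i\in\mathcal I_i$,

$$\alpha L_i\le V+R_iI_i\le E_i-\alpha L_i, \tag{3}$$

$$\sum_l I_l^-+\beta\le f(V)\le\sum_l I_l^+-\beta, \tag{4}$$

$$r_i(I_L^*\pm\beta)\in\mathcal I_i. \tag{5}$$

Condition (3) says that each converter can raise and lower its current. Conditions (4) and (5) say that the load and its desired shares are within the ratings. A plant *has bound $B$* if $C^{\pm1}$, $L_i^{\pm1}$, $E_i^{\pm1}$, $R_i$, $\ell$, $1/\alpha$ and $1/\beta$ are all at most $B$.

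An *admissible trajectory* $(V^a,I^a)$ is a solution of (1)–(2) on $[0,\infty)$ with a measurable input in $[0,1]^n$, such that $V^a\in\mathcal V$ and $I_i^a\in\mathcal I_i$ at all times. Its input may depend on the plant in any way.

For $\varepsilon>0$, let $\mathcal S_\varepsilon$ be the set of states with $I_i^-+\varepsilon\le I_i\le I_i^+-\varepsilon$ from which some admissible trajectory satisfies

$$v_{\min}+\varepsilon\le V^a(t)\le v_{\max}-\varepsilon\qquad\text{for all }t\ge0.$$

Put $\mathcal S=\bigcup_{\varepsilon>0}\mathcal S_\varepsilon$. A voltage that stays in the open band and converges to $V^*$ keeps a positive distance from the ends of the band. Hence, among states with currents strictly inside their ratings, no controller can meet the objectives from outside $\mathcal S$.

## III. Control Design

### A. Voltage and current loops

Let $z=V-V^*$. The design parameters are a rate $\kappa>0$, a slew limit $\rho>0$ and a gain $k>0$. Define

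$$\mathcal J=\Big[\sum_i I_i^-,\sum_i I_i^+\Big],\qquad \mathcal J_i=[I_i^-+1/k,\;I_i^+-1/k].$$

The voltage loop generates a total current demand $\xi$:

$$\begin{aligned}
\dot\nu&=w,\qquad w=k^3(V-\nu),\\
\xi&=\zeta-k\big(w+\operatorname{sat}_{[-\rho,\rho]}(\kappa z)\big),\\
\dot\zeta&=\kappa\big(\operatorname{sat}_{\mathcal J}(\xi)-\zeta\big).
\end{aligned} \tag{6}$$

The current loop of DGU $i$ is

$$\begin{aligned}
u_i&=\operatorname{sat}_{[0,1]}\Big(\eta_i+k\big(\operatorname{sat}_{\mathcal J_i}(r_i\xi)-I_i\big)\Big),\\
\dot\eta_i&=\kappa(u_i-\eta_i).
\end{aligned} \tag{7}$$

The only measurement entering (6) is $V$. Each DGU can therefore run its own copy of (6) from a common initial state, and no communication is needed.

The ingredients are known. The integrators have the automatic-reset form [12]. Combining a saturated high-gain law with such an integrator and a fast derivative estimate follows [13]. Proportional splitting of a locally computable control effort is used in [3]. What is new is the guarantee proved below.

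### B. Error dynamics

Below, $c$ and $M$ denote positive constants that may change from line to line. They do not depend on $k$, $\varepsilon$, time or the initial state.

Put $\mu_i=E_i/L_i$, $m_i=r_i\mu_i$ and $\bar u_i=(V+R_iI_i)/E_i$, so that $\dot I_i=\mu_i(u_i-\bar u_i)$. For the analysis, define

$$\begin{gathered}
y=\dot V,\qquad s=y+\operatorname{sat}_{[-\rho,\rho]}(\kappa z),\qquad D=k^2(w-y),\\
\tilde\zeta=\zeta-f(V),\qquad \tilde\eta_i=\eta_i-\bar u_i,\qquad \xi_0=\zeta-ks,\\
x_i=\tilde\eta_i/r_i+k(\xi_0-I_i/r_i).
\end{gathered}$$

Then $\xi=\xi_0-D/k$ and $\tilde\eta_i+k(r_i\xi-I_i)=r_i(x_i-D)$. While $V\in\mathcal V$, differentiation gives

$$\dot{\tilde\eta}_i=-\kappa\tilde\eta_i+\frac{(\kappa L_i-R_i)\dot I_i-y}{E_i},\qquad \dot D=-k^3D-k^2\dot y, \tag{8}$$

$$\dot x_i=\dot{\tilde\eta}_i/r_i+k\dot\zeta-k^2\dot s-k\dot I_i/r_i, \tag{9}$$

$$|C\dot y-\dot I_t|\le\ell|y|,\qquad |C\dot s-\dot I_t|\le(\ell+C\kappa)|y|. \tag{10}$$

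The definition of $x_i$ also gives

$$\tilde\zeta-ks-Cy=\xi_0-I_t=\frac1k\sum_l(r_lx_l-\tilde\eta_l), \tag{11}$$

$$k\Big(\frac{I_i}{r_i}-I_t\Big)=\sum_l r_lx_l-x_i+\frac{\tilde\eta_i}{r_i}-\sum_l\tilde\eta_l. \tag{12}$$

We first treat the motion with inactive limiters. Let

$$\bar x=\frac{\sum_i m_ix_i}{\sum_i m_i},\qquad \Pi=\Big(\sum_i m_i(x_i-\bar x)^2\Big)^{1/2},\qquad N=\sum_i|\tilde\eta_i|.$$

For a constant $a\ge1$, put

$$U=|\tilde\zeta|+\frac akN+\frac{a^2}{k^2}\Pi+\frac{a^3}{k^3}|\bar x|+\frac{a^4}{k^4}|D|.$$

**Lemma 1.** Let Assumption 1 hold and let $\kappa>0$. There are $a$ and $M$ such that the following holds for all sufficiently large $k$. On any interval $[\tau,\tau')$ on which $V\in\mathcal V$ and all limiters are inactive,

$$|z(t)-z(\tau)e^{-\kappa(t-\tau)}|\le MAk^{-1}e^{-\kappa(t-\tau)/2}, \tag{13}$$

$$|I_i(t)-r_iI_L^*|\le MAk\,e^{-\kappa(t-\tau)/2}, \tag{14}$$

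where $A=|z(\tau)|+U(\tau)$. The constants and the threshold on $k$ depend only on $\kappa$, the $r_i$, and upper bounds for $C^{\pm1},L_i^{\pm1},E_i^{\pm1},R_i,\ell$.

***Proof:*** Here $y=s-\kappa z$ and $\dot I_i=m_i(x_i-D)$. Put $X=\Pi+|\bar x|+|D|$, so that $|x_i|+|\dot I_i|\le MX$. By (11),

$$k|s|\le M\big(|z|+|\tilde\zeta|+(N+\Pi+|\bar x|)/k\big). \tag{15}$$

Also $\dot\zeta=\kappa(-\tilde\zeta+Cy+\xi_0-I_t-D/k)$. Together with (8)–(11), this yields

$$\begin{aligned}
\tfrac{d}{dt}|\tilde\zeta|&\le-\kappa|\tilde\zeta|+M|y|+M(N+X)/k,\\
\dot N&\le-\kappa N+M(X+|y|),\\
\dot\Pi&\le-ck\Pi+Mk(|\bar x|+|D|)+M(N+X+|y|),\\
\tfrac{d}{dt}|\bar x|&\le-ck^2|\bar x|+Mk^2(|D|+|y|)+Mk(|\tilde\zeta|+N+X),\\
\tfrac{d}{dt}|D|&\le-k^3|D|+Mk^2(X+|y|).
\end{aligned}$$

For the third line, multiply (9) by $m_i(x_i-\bar x)$ and sum. The terms $k\dot\zeta-k^2\dot s$ cancel, and $\dot I_i/r_i=\mu_i(x_i-\bar x)+\mu_i(\bar x-D)$. For the fourth line, average (9) with weights $m_i$ and use (10) with $\dot I_t=(\bar x-D)\sum_i m_i$.

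Adding these inequalities with the weights of $U$ gives, with $c$ and $M$ independent of $a$,

$$\begin{aligned}
\dot U\le{}&-\kappa|\tilde\zeta|-\frac1k\Big[(\kappa a-M)N+(ca^2-Ma)\Pi\\
&\qquad\qquad+(ca^3-Ma^2)|\bar x|+(a^4-Ma^3)|D|\Big]\\
&+Ma^4\Big[|y|+k^{-2}(|\tilde\zeta|+N+X)\Big].
\end{aligned}$$

Fix $a$ so large that the four coefficients in the first bracket are at least $0.9\kappa a$. Put $\Omega=|\tilde\zeta|+a(N+X)/k$. Then $U\le\Omega$ for $k\ge a$, and (15) gives $k|s|\le M(|z|+\Omega)$. Since $|y|\le\kappa|z|+|s|$, for large $k$ we obtain

$$\dot U\le-\tfrac34\kappa\Omega+M|z|.$$

The function $\hat z=z-z(\tau)e^{-\kappa(t-\tau)}$ satisfies $\dot{\hat z}=-\kappa\hat z+s$ and $\hat z(\tau)=0$. Choose $b>0$, independent of $k$, such that $bk|s|\le\frac\kappa4(|z|+\Omega)$. For large $k$, the function $W=U+bk|\hat z|$ then obeys

$$\dot W\le-\tfrac\kappa2\Omega-\kappa bk|\hat z|+M|z|\le-\tfrac\kappa2W+M|z(\tau)|e^{-\kappa(t-\tau)}.$$

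Thus $W\le MAe^{-\kappa(t-\tau)/2}$, which proves (13).

By (12), $|I_i-r_iI_t|\le M(\Pi+N)/k\le MkU$. By (1) and (15), $|I_t-I_L^*|\le M(|z|+|s|)\le M(|z|+kU)$. These two bounds prove (14). ∎

### C. Constrained duty ratios and currents

Put $h=\alpha/(2\max_i m_i)$ and $\alpha_0=\frac h2\min_i m_i$, so that $\alpha_0\le\alpha/4$. We require the slew limit to satisfy

$$(3C+\ell/\kappa)\rho\le\beta/2,\qquad 3(\ell+C\kappa)\rho\le\alpha_0/2. \tag{16}$$

Every sufficiently small $\rho$ satisfies (16) simultaneously for all plants with bound $B$. The main result is the following.

**Theorem 1.** Fix $B$, any $\kappa>0$, and such a $\rho$. There are $k^*$ and $M^*$, depending only on $B,\kappa,\rho$ and the known data $\mathcal V,V^*,r_i,\mathcal I_i$, with the following property. Let the plant satisfy Assumptions 1 and 2 with bound $B$. Let $\varepsilon>0$ and $k\ge\max\{k^*,2M^*/\varepsilon\}$, and suppose that

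$$(V(0),I(0))\in\mathcal S_\varepsilon,\qquad \nu(0)\in\mathcal V,\qquad \zeta(0)\in\mathcal J,\qquad \eta_i(0)\in[0,1].$$

Then the closed loop (1), (2), (6), (7) has these properties.

(i) The solution exists for all $t\ge0$ and all signals are bounded. At all times, $u_i\in[0,1]$, $I_i\in\mathcal I_i$ and $v_{\min}<V<v_{\max}$.

(ii) For every admissible trajectory from the same initial state and all $t\ge0$,

$$\min\{V^*,\inf V^a\}-\frac{M^*}{k}\le V(t)\le\max\{V^*,\sup V^a\}+\frac{M^*}{k}. \tag{17}$$

(iii) For all $t\ge0$,

$$|V(t)-V^*|+\sum_i|I_i(t)-r_iI_L^*|\le M^*e^{-\kappa t/4}.$$

***Proof:*** We take $M^*\ge1$, so that $k\varepsilon\ge2$, and enlarge $k^*$ finitely many times. The assumptions and the controller treat upper and lower limits symmetrically. Each one-sided estimate below therefore has a mirror image, with $u_i=0$ in place of $u_i=1$.

The closed loop is locally Lipschitz. Let $[0,t_f)$ be the maximal interval on which its solution exists with $V$ in the open band. We work on this interval until $t_f=\infty$ has been shown.

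*Step 1: Bounds independent of the gain.* Each of $\nu,\zeta,\eta_i$ is the output of a first-order lag whose input lies in $\mathcal V$, $\mathcal J$, $[0,1]$, respectively. Each therefore stays in that interval. If $I_i=I_i^+$, then (7) gives $u_i=0$, and (3) gives $\dot I_i\le-\alpha$. With the mirror statement, this shows that $I_i\in\mathcal I_i$.

Consequently $y$, $\dot I_i$, $\dot y$, $\dot\zeta$, $\tilde\eta_i$ and $\dot{\tilde\eta}_i$ are bounded by $M$. Moreover, $t_f$ can be finite only if $V$ reaches an end of the band.

By (8), $|D(t)|\le Mk^5e^{-k^3t}+M/k$. Hence

$$|D(t)|\le M/k\qquad\text{for }t\ge t_0:=1/k. \tag{18}$$

On $[0,t_0]$, the quantities $V$, $I_i$ and $y$ change by at most $M/k$.

Next, put

$$p_i=\tilde\eta_i+k\big(\operatorname{sat}_{\mathcal J_i}(r_i\xi)-I_i\big),\qquad q_i=\tilde\eta_i+k(I_i^+-I_i)-1.$$

Then $u_i=\operatorname{sat}_{[0,1]}(\bar u_i+p_i)$, and $\alpha/\mu_i\le\bar u_i\le1-\alpha/\mu_i$ by (3). Therefore

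$$\begin{gathered}
\min\{\alpha,\mu_ip_i\}\le\dot I_i\le\max\{-\alpha,\mu_ip_i\},\\
\min\{r_i(x_i-D),q_i\}\le p_i\le q_i.
\end{gathered} \tag{19}$$

We have $q_i(0)\ge k\varepsilon-2\ge0$ and $\dot q_i\ge-M-k\max\{-\alpha,\mu_iq_i\}$. The last expression is positive when $\mu_iq_i\le-2M/k$. After enlarging $M$, it follows that $q_i\ge-M/k$ at all times.

Call DGU $i$ *free* when $I_i\le I_i^+-2/k$. In that case $q_i\ge1-\bar u_i\ge\alpha/\mu_i$. For $t\ge t_0$, (18) and (19) now give

$$\dot I_i\ge\min\{0,m_ix_i\}-M/k\qquad\text{for every }i, \tag{20}$$

$$\dot I_i\ge\min\{\alpha,m_ix_i\}-M/k\qquad\text{for free }i. \tag{21}$$

*Step 2: An invariant layer.* Recall that $\xi=\zeta-ks-D/k$ and that $\zeta$ is bounded. There is thus a constant $M_1$ such that, for $t\ge t_0$, the inequality $s\le-M_1/k$ implies $r_i\xi\ge I_i^+$ for all $i$. We choose $M_1$ so that the mirror statement also holds, and we take $k\ge2M_1/\rho$.

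Suppose that $s\le-M_1/k$. Then $p_i=q_i$, so

$$\dot I_i\ge-M/k\ \text{ for every }i,\qquad u_i=1\ \text{ for free }i. \tag{22}$$

Also $y\le\rho$, so (4) and (16) give $I_t\le\sum_i I_i^+-\beta/2$. At least one DGU is therefore free, and

$$\dot I_t\ge\alpha-M/k\ge3\alpha/4. \tag{23}$$

If in addition $y\ge-3\rho$, then (10) and (16) give

$$C\dot y\ge\alpha/2,\qquad C\dot s\ge\alpha/2. \tag{24}$$

In particular, $s$ increases whenever $-2\rho\le s\le-M_1/k$. By symmetry, the layer $|s|\le M_1/k$ is forward invariant after $t_0$.

Let $t_1$ be the first time $t\ge t_0$ at which the solution is in the layer, and put $t_1=t_f$ if there is none. Since $I_t$ is bounded, (23) or its mirror image gives $t_1\le M$.

*Step 3: Comparison with an arbitrary input.* Fix an admissible trajectory from the same initial state. We first prove (17) on $[0,t_1)$. By Step 1 and symmetry, we may assume that $t_1>t_0$ and that $s<-M_1/k$ on $[t_0,t_1)$. On this interval $\dot z<0$ whenever $z\ge0$, which gives the upper bound.

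For the lower bound, we compare the two trajectories at equal voltages. Define the current deficits $Y=f(V)-I_t=-Cy$ and $Y^a=f(V^a)-I_t^a$. If $Y(0)\le2n/k$, put $t_2=0$. Otherwise define

$$\dot\sigma=\frac{Y(t)}{Y^a(\sigma)},\quad\sigma(0)=0,\qquad G(t)=\sum_i\max\Big\{I_i^a(\sigma(t))-I_i(t),\frac2k\Big\}.$$

Let $[0,t_2)$ be the maximal subinterval of $[0,t_1)$ on which $\sigma$ exists and $Y>G$. On this subinterval $V^a(\sigma(t))=V(t)$, because both sides have the same initial value and the same derivative. The two load currents are then equal, so

$$V(t)\ge\inf V^a,\qquad Y^a(\sigma(t))\ge Y(t)-G(t)>0. \tag{25}$$

Consider $Q=Y^2-(Y-G)^2$. It satisfies

$$Q\ge GY,\qquad Q(0)\le M/k,\qquad \dot Q=2G\dot Y+2(Y-G)\dot G.$$

By (25), $0<(Y-G)\dot\sigma\le Y$. Hence $\dot Q\le M$, and so $Q\le M/k$ up to time $\min\{t_0,t_2\}$.

For $t_0\le t<t_2$, let $\mathcal A$ be the set of indices with $I_i^a(\sigma)-I_i>2/k$. Each $i\in\mathcal A$ is free, because $I_i^a\le I_i^+$. Thus $u_i=1$ and $\dot I_i>0$. The voltages are equal and $I_i^a(\sigma)>I_i$, so (2) gives $\dot I_i^a(\sigma)\le\dot I_i$. By (25) and (22),

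$$\dot G=\sum_{i\in\mathcal A}\big(\dot I_i^a(\sigma)\dot\sigma-\dot I_i\big)\le\frac{G}{Y-G}\sum_{i\in\mathcal A}\dot I_i\le\frac{G}{Y-G}\Big(\dot I_t+\frac Mk\Big).$$

On the other hand, $\dot Y\le\ell Y/C-\dot I_t$. The terms containing $\dot I_t$ cancel in $\dot Q$, leaving

$$\dot Q\le\frac{2\ell}{C}GY+\frac{MG}{k}\le MQ+\frac Mk.$$

Since $t_2\le M$, Gronwall's inequality gives $Q\le M/k$ on $[0,t_2)$.

If $t_2=t_1$, the lower bound follows from (25). If $0<t_2<t_1$, then $\liminf_{t\uparrow t_2}(Y-G)=0$. Otherwise $Y^a(\sigma)$ would stay away from zero, $\dot\sigma$ would be bounded, and the construction would extend beyond $t_2$. It follows that $Y(t_2)^2\le M/k$.

Hence, whenever $t_2<t_1$, including the case $t_2=0$, the time $t_3=\max\{t_0,t_2\}$ satisfies

$$V\ge\inf V^a-M/k\ \text{ on }[0,t_3],\qquad y(t_3)\ge-M/\sqrt k>-3\rho.$$

By (24), $C\dot y\ge\alpha/2$ throughout $[t_3,t_1)$. The voltage can therefore fall by at most a further $C\min\{y(t_3),0\}^2/\alpha\le M/k$. This proves (17) on $[0,t_1)$.

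For $t\ge t_1$, we have

$$\dot z=-\operatorname{sat}_{[-\rho,\rho]}(\kappa z)+s,\qquad |s|\le M_1/k\le\rho/2. \tag{26}$$

Thus $|z|$ decreases whenever $\kappa|z|>M_1/k$, and (17) holds on all of $[0,t_f)$ for a suitable $M^*$.

Apply (17) to the trajectory in the definition of $\mathcal S_\varepsilon$. Since $M^*/k\le\varepsilon/2$, $V^*$ is interior and $k\ge k^*$, the voltage stays in a compact subset of the open band. Hence $t_f=\infty$, which proves (i) and (ii).

*Step 4: The limiters become inactive.* By (26), there is $t_4\le M$ such that, for $t\ge t_4$, the solution lies in the layer and $\kappa|z|\le\rho$. Then $|y|\le3\rho$, and (16) gives

$$|I_t-I_L^*|\le C|y|+\ell|z|\le\beta/2. \tag{27}$$

Put $x_0\equiv0$ and $H=\max_{0\le i,j\le n}(x_i-x_j)$. Since $\xi_0$ is bounded in the layer, $H(t_4)\le Mk$. At almost every time, $\dot H=\dot x_i-\dot x_j$ for every maximizing pair. We claim that, for $t\ge t_4$,

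$$\dot H\le-k\alpha_0/2\qquad\text{whenever }H\ge h. \tag{28}$$

Let $x_i$ and $x_j$ be the largest and smallest of $x_1,\dots,x_n$. By (12), $I_i/r_i\le I_t+M/k$. By (27) and (5), DGU $i$ is free, so (21) applies to it. Symmetrically, $\dot I_j\le\max\{-\alpha,m_jx_j\}+M/k$. There are three cases.

- If $x_i\ge0\ge x_j$, then $H=x_i-x_j$, and one of $x_i,-x_j$ is at least $h/2$. The common terms in (9) cancel, so
$$\dot H\le M-k(\dot I_i/r_i-\dot I_j/r_j)\le M-k\alpha_0.$$
- If $x_j>0$, then $H=x_i\ge h$. By (20) and (21), $\dot I_t\ge\alpha_0-M/k$. By (10) and (16), $C\dot s\ge\alpha_0/2-M/k$. Then (9) gives $\dot H\le Mk-k^2\alpha_0/(2C)$.
- The case $x_i<0$ is the mirror image of the preceding one.

This proves (28) for large $k$. There is therefore $T\le M$ such that $|x_i|\le h$ for all $i$ and all $t\ge T$.

For $t\ge T$, (11), (18) and (27) give $|\xi-I_L^*|\le3\beta/4$. By (5), $r_i\xi\in\mathcal J_i$ for every $i$, and hence $\xi\in\mathcal J$. Finally,

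$$\mu_i|p_i|=m_i|x_i-D|\le\alpha/2+M/k\le\alpha,$$

so $\bar u_i+p_i\in[0,1]$. All limiters are thus inactive on $[T,\infty)$.

*Step 5: Convergence.* We have $|z(T)|+U(T)\le M$. For $t\ge T$, Lemma 1 gives

$$|z|\le Me^{-\kappa t/2},\qquad |I_i-r_iI_L^*|\le Mke^{-\kappa t/2}.$$

From (12), (26) and $|x_i|\le h$, we also have $|I_i-r_iI_L^*|\le M|z|+M/k$. Since $\min\{ke^{-\kappa t/2},1/k\}\le e^{-\kappa t/4}$, statement (iii) holds for $t\ge T$. On $[0,T]$ it follows from (i) and $T\le M$. ∎

**Remark 1.** The controller states never leave the ranges required of their initial values. Theorem 1 therefore applies again after an abrupt change of the load or the input voltages. It suffices that the new plant satisfies the same assumptions with bound $B$, and that the state at that instant lies in its set $\mathcal S_\varepsilon$.

**Remark 2.** Steps 2 and 3 use the voltage loop only through the boundedness of $\zeta$ and (18). Hence (i) and (ii) remain true if the local copies of (6) start from different points of $\mathcal V\times\mathcal J$. A common initial state, or a broadcast of $\xi$, is used only for (iii).

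The next result shows that the margin $\varepsilon$ cannot be removed, even with centralized measurements and known circuit parameters.

**Proposition 1.** Let $R_i=0$ and $E_i>v_{\max}$, and fix an initial state with $V(0)=V^*$. For sufficiently wide current ratings, there is a family of constant-current loads with the following properties.

(i) Assumption 2 holds with a common bound $B$, and the initial state lies in $\mathcal S$ for every load of the family.

(ii) Consider any finite-dimensional controller $\dot\chi=F(t,\chi,V,I)$, $u=K(t,\chi,V,I)\in[0,1]^n$, where $F,K$ are continuous and $F,K,\chi(0)$ do not depend on the load. For some load of the family, it fails to keep $v_{\min}<V<v_{\max}$ for all $t\ge0$.

***Proof:*** Define

$$\Phi_+(V)=\int_{v_{\min}}^V\sum_i\frac{E_i-v}{L_i}\,dv,\qquad \Phi_-(V)=\int_V^{v_{\max}}\sum_i\frac{v}{L_i}\,dv,$$

and put $Y_\pm=\sqrt{2C\Phi_\pm(V^*)}$. Take the loads $f\equiv I_t(0)+Y_0$ with $-Y_-<Y_0<Y_+$. For wide ratings, Assumption 2 holds uniformly over this family. The functions $\Gamma_\pm=\Phi_\pm(V)-C\dot V^2/2$ satisfy

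$$\dot\Gamma_+=\dot V\sum_i\mu_i(1-u_i),\qquad \dot\Gamma_-=-\dot V\sum_i\mu_iu_i,\qquad \Gamma_\pm(0)=\frac{Y_\pm^2-Y_0^2}{2C}.$$

For $Y_0\ge0$, apply $u_i=1$ until $\dot V=0$. Then $\Gamma_+$ remains constant and positive, so the voltage stops above $v_{\min}$. Each current rises by at most $Y_0$. Afterwards, $u_i=V/E_i$ holds the state constant. The case $Y_0<0$ is symmetric, which proves (i).

The initial control value $u(0)$ is the same for all loads. Suppose that some $u_i(0)<1$. By continuity, there is an initial time interval on which $\dot V\le-c$ and $\sum_i\mu_i(1-u_i)\ge c$, uniformly for $Y_0\in[Y_+/2,Y_+)$. On this interval $\Gamma_+$ loses at least a fixed amount, so it becomes negative when $Y_0$ is close to $Y_+$.

From then on, as long as $V$ is in the band, $C\dot V^2/2\ge-\Gamma_+>0$. Thus $\dot V$ stays negative, $\Gamma_+$ does not increase, and $V$ reaches $v_{\min}$ in finite time unless the solution ceases to exist earlier. If instead all $u_i(0)=1$, the same argument applies to $\Gamma_-$ with $Y_0$ close to $-Y_-$. ∎

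### D. Unconstrained duty ratios and currents

We now return to the setting of [1], in which $u_i$ and $I_i$ may take any real values. Remove all limiters from (6)–(7). The gain is then selected by a switching rule, in the spirit of Miller and Davison [14].

Choose any $\kappa>0$ and $k_1>0$. Choose $\delta>0$ no larger than the distances of $V(0)$ and $V^*$ from the ends of the band. Define

$$\omega(t)=e^{\kappa t/2}\,|z(t)-z(0)e^{-\kappa t}|.$$

Stage $j$ starts at time $\tau_j$, where $\tau_1=0$. At that time, set $k=k_j$, $\nu=V$, $\zeta=0$ and $\eta_i=0$. The stage ends at the first time $\tau_{j+1}$, if there is one, at which $\omega=(1-2^{-j})\delta$. The next gain is

$$k_{j+1}=(1+k_j)^3e^{\kappa\tau_{j+1}/2}. \tag{29}$$

The rule uses only $V$ and a common starting time, so each DGU can run it locally.

**Theorem 2.** Let Assumption 1 hold, with no limits on duty ratios or currents. For arbitrary initial currents and any $V(0)\in(v_{\min},v_{\max})$, the switched controller has these properties.

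(i) It switches finitely many times, the solution exists for all $t\ge0$, and all signals are bounded.

(ii) For all $t\ge0$, $|z(t)-z(0)e^{-\kappa t}|<\delta e^{-\kappa t/2}$. In particular, $v_{\min}<V(t)<v_{\max}$.

(iii) Each current $I_i$ converges exponentially to $r_iI_L^*$.

***Proof:*** In stage $j$ we have $\omega\le(1-2^{-j})\delta$, so $V$ stays in a compact subset of the open band. There the closed loop is globally Lipschitz, so the solution exists throughout the stage.

Suppose that every stage ends. Then $k_j\to\infty$, and Lemma 1 applies to all late stages. Put

$$A_j=1+\max_i|I_i(\tau_j)|,\qquad \theta_j=A_je^{\kappa\tau_j/2}/k_j.$$

After the reset at $\tau_j$, we have $|\tilde\zeta|+N\le MA_j$ and $|x_i|+|D|\le Mk_j^2A_j$. Here $M$ depends on the plant but not on $j$. Thus $|z(\tau_j)|+U(\tau_j)\le MA_j$. For large $j$, (13) and (14) give

$$2^{-j}\delta=\omega(\tau_{j+1})-\omega(\tau_j)\le M\theta_j,\qquad A_{j+1}\le Mk_jA_j.$$

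The second inequality and (29) imply $\theta_{j+1}\le M\theta_j/k_j$. Hence $2^j\theta_j\to0$, which contradicts the first inequality. Some stage therefore lasts forever, and (ii) follows.

The final gain may lie below the threshold of Lemma 1, so we argue directly for the currents. By (ii), $z\to0$ exponentially. Then (6) shows that $w\to0$ and $\dot\zeta=-\kappa k(w+\kappa z)\to0$ exponentially. Thus $\zeta$ and $\xi$ converge exponentially to a common limit $\xi_\infty$.

The pair $(I_i,\eta_i)$ obeys a linear system driven by $V$ and $\xi$, with state matrix

$$\begin{bmatrix}-(R_i+kE_i)/L_i&E_i/L_i\\-\kappa k&0\end{bmatrix}.$$

This matrix has negative trace and positive determinant, so it is Hurwitz. Hence $I_i$ and $\eta_i$ are bounded and converge exponentially. Since $\dot\eta_i=\kappa k(r_i\xi-I_i)$, the limit of $I_i$ is $r_i\xi_\infty$.

Finally, $C\dot V\to\xi_\infty-I_L^*$, and this limit must vanish because $V$ is bounded. This completes the proof of (i) and (iii). ∎

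## IV. Numerical Example

We evaluate the safe region of the test system of [1] by direct estimates rather than by simulation. The system has $n=4$, $E_i=24$ V, $R_i=0.1\ \Omega$, $L_i=1.3,1.2,1.6,1.4$ mH and $C=40$ mF. The band is $[11.8,12.2]$ V, the setpoint is $12$ V, and the shares are $0.4,0.3,0.2,0.1$. We add the ratings $\mathcal I_i=[0,20]$ A.

The system starts at the equilibrium for a pure power load of $120$ W, and the load steps to $P_l$. Assumption 2 holds for both values of $P_l$ below. In SI units, $2941<\sum_i1/L_i<2942$, and the deficit $Y=P_l/V-I_t$ satisfies

$$Y(0)=\frac{P_l}{12}-10,\qquad \dot Y=\frac{P_lY}{CV^2}-\dot I_t.$$

*Step to 410 W.* Along any admissible trajectory, $\dot I_t\le12.2\sum_i1/L_i<35900$. Hence $\dot Y\ge-35900$ while $Y>0$. The voltage must fall by at least $Y(0)^2/(2C\cdot35900)>0.203$ V. No controller that respects the converter limits can keep it in the band.

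*Step to 384 W.* Here $Y(0)=22$. Apply $u_i=1$. While $0<Y\le22$ and $V\ge11.8$, we have $I_t<32.6$ and

$$\dot I_t\ge12\cdot2941-\frac{0.1\cdot32.6}{0.0012}>32570,\qquad \frac{P_lY}{CV^2}<1520.$$

Thus $\dot Y\le-31000$. The deficit vanishes within $0.71$ ms, the voltage falls by less than $0.196$ V, and all currents stay below $12$ A. The state can then be held constant, so the initial state lies in $\mathcal S_{0.004}$. By Theorem 1, the controller (6)–(7) with small $\rho$ and large $k$ survives this step and restores the setpoints without knowing $P_l$.

## V. Conclusion

Under Assumptions 1 and 2, a saturated cascade controller tuned from coarse bounds regulates the bus voltage and shares the current exactly, with exponential convergence. It works from every state that can be kept safe with a margin of order $1/k$, and some margin is unavoidable for continuous controllers. Without converter limits, a switching rule gives a global result that needs no parameter bounds.

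The analysis concerns the averaged model with exact measurements, and the gains supplied by the proofs are conservative. The effects of measurement noise, sensor offsets and a finite switching frequency are not covered.
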